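# Locked Oja Sketching: Second-Order Information for Arbitrary Streams at the Cost of the Dominant Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order online active learners base their updates and label queries on a regularized covariance matrix. In high dimensions this matrix is replaced by Oja's sketch, in the hope of paying only for its dominant eigenvalues. We show that Oja's sketch can miss a direction of a rank-two stream under every preset schedule of step sizes in $[0,1]$. We then propose a randomized variant that does pay only for the dominant eigenvalues.

In one pass and in exact real arithmetic, with probability $1-\nu$, the new sketch approximates the $d\times d$ matrix $\gamma I+X^\top X$ within a factor $(1+\epsilon)^2$ at all times. It stores $O\big(r+r^4k\log(1+\|X\|^2/(\epsilon^2\gamma))\big)$ vectors. Here $r=O(\log(d/\nu))$, and $k$ counts the eigenvalues of $X^\top X$ above $\epsilon^2\gamma/(900r^4)$. Smaller eigenvalues cost nothing, whatever their sum. The stream may come in any order and may depend on earlier outputs of the sketch.

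We derive one-pass rank-$k$ approximation in spectral norm, up to a polylogarithmic factor and a small additive term. We also obtain a sketched active learner with nearly the guarantees of its full-matrix version. Finally, we show that deterministic sketches of the same accuracy can need nearly $d^2$ bits even when no eigenvalue is dominant.

## 1 Introduction

In fraud detection, medical screening and similar tasks, data arrive one at a time, labels are expensive and one class is rare. Online active learning addresses such tasks by querying only selected labels [3]. Second-order methods [2] make better use of these labels by maintaining $A_t=\gamma I+X_t^\top X_t$, where the rows of $X_t$ are the samples used so far. The OA3 algorithm of Zhang et al. [1] uses this matrix twice: to precondition its updates, and to compute the variance that guides its queries.

Storing $A_t$ takes $d^2$ numbers. Following Luo et al. [5], Zhang et al. therefore track a few directions with Oja's rule [4], which also allows fast updates on sparse data. The premise is that real data have a few dominant eigenvalues and that the rest can be ignored. Neither paper proves that Oja's sketch approximates $A_t$.

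Existing guarantees do not establish this premise. Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $X_t^\top X_t$. Frequent Directions with $m$ rows has error at most $\sum_{i>k}\lambda_i/(m-k)$ [6]. When the small eigenvalues form a flat noise floor, this exceeds $\lambda_{k+1}$ by a factor of about $d/m$. Power iteration avoids the sum, but needs several passes [16]. For one pass in arbitrary order, Price and Xun [7] avoid it for a single eigenvector, assuming that $\lambda_1/\lambda_2$ is large.

In this paper, we propose the **Locked Oja Sketch (LOS)**. It keeps the first $O(\log(d/\nu))$ Taylor coefficients of Oja's iterate, viewed as a polynomial in the step size. When the last coefficient becomes large, all of them are locked into a growing subspace. With high probability, LOS is accurate at all times. Its size depends only on the eigenvalues above a cutoff, which lies a polylogarithmic factor below the target error. It needs no eigengap and no knowledge of the stream length. To our knowledge, it is the first one-pass covariance sketch with this property for streams in arbitrary order.

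We use LOS to approximate all query variances, ridge regression weights and principal subspaces. We also build a cost-sensitive active learner whose time per round, apart from the locking steps, depends on the sparsity of the data and the sketch size. All our upper bounds assume exact real arithmetic. The constants are large, and we report no experiments.

Section 2 gives the setting and the algorithm, and Section 3 analyzes it. Section 4 presents the active learner. Section 5 compares LOS with other sketches, and Section 6 concludes. Proofs are in Appendix A and related work is in Appendix B.

## 2 Setup and Algorithm

### 2.1 Problem Formulation

Samples $x_1,x_2,\ldots\in\mathbb R^d$, $d\ge2$, arrive one by one. After seeing $x_t$, the sketch publishes a subspace $\mathcal Q$ and a vector $\tilde x_t\in\mathcal Q$. The subspace can only grow. Let $X_t$ and $\tilde X_t$ have rows $x_1,\dots,x_t$ and $\tilde x_1,\dots,\tilde x_t$. The matrix $\tilde X_t^\top\tilde X_t$ is stored in a basis of $\mathcal Q$. Given $\theta>0$, the goal is
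$$\|X_t-\tilde X_t\|^2\le\theta\qquad\text{for all }t,$$
where $\|\cdot\|$ is the Euclidean or spectral norm.

We allow *adaptive* streams. Each sample may depend on everything published earlier and on independent randomness, but the stream does not see the unpublished state. This is needed because an active learner selects its training samples using the sketch.

For a failure probability $\nu\in(0,1)$, put
$$r=\Big\lceil\log_2\frac{4d^2}{\nu}\Big\rceil,\qquad \tau=\frac{\theta}{50r^2},\qquad \beta=\frac\tau r,\qquad \lambda_*=\frac{\beta}{18r}=\frac{\theta}{900r^4}.$$
Note that $r\ge\log_2d+3\ge4$. We measure a stream by its *dominant log-determinant*
$$\mathcal D_t=\sum_{i:\ \lambda_i>\lambda_*}\ln\Big(1+\frac{\lambda_i}{\theta}\Big),$$
where $\lambda_i$ are the eigenvalues of $X_t^\top X_t$. If at most $k$ of them exceed $\lambda_*$, then $\mathcal D_t\le k\ln(1+\lambda_1/\theta)$.

### 2.2 Algorithm Scheme

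Before normalization, Oja's rule with step size $\zeta$ and input $z$ is $c\leftarrow c+\zeta zz^\top c$. Writing $c=\sum_j\zeta^jc^{(j)}$ gives the update
$$c^{(j)}\leftarrow c^{(j)}+zz^\top c^{(j-1)},$$
which has no step size.

We call $(c^{(0)},\dots,c^{(r)})$ a *chain*. In a fresh chain, $c^{(0)}$ is an independent uniformly random unit vector and the other vectors are zero. Throughout, $\Pi$ is the orthogonal projector onto the current $\mathcal Q^\perp$.

> **Algorithm 1: Locked Oja Sketch (LOS).**
>
> Start with $\mathcal Q=\{0\}$ and a queue holding a batch of one fresh chain. For each sample $x_t$:
>
> 1. If $\|\Pi x_t\|^2>\beta$, add $x_t$ to $\mathcal Q$ (a *direct lock*).
> 2. Set $z_t=\Pi x_t$ and $\tilde x_t=x_t-z_t$.
> 3. For every chain in the queue and $j=r,r-1,\dots,1$, set $c^{(j)}\leftarrow c^{(j)}+z_tz_t^\top c^{(j-1)}$.
> 4. While the front chain has $\|\Pi c^{(r)}\|>\tau^r$, add all its $r+1$ vectors to $\mathcal Q$ and remove it (a *chain lock*). Whenever the queue becomes empty, refill it with a batch of fresh chains twice as large as the previous batch.

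A *phase* consists of the rounds in which Step 3 acts on the same batch. The *size* $m_t$ is the number of direct locks plus $r+1$ times the number of chains created by time $t$. The algorithm stores $O(m_td)$ numbers.

## 3 Theoretical Analysis

We begin with two deterministic lemmas. Let $Z$ be a matrix with $d$ columns, and let $L$ be the strictly lower triangular part of $ZZ^\top$. A chain started at $g$ and run on the rows of $Z$ ends with $c^{(r)}=Z^\top L^{r-1}Zg$. Power iteration would have $ZZ^\top$ in place of $L$.

The first lemma shows that powers of $L$ still detect a large eigenvalue, in every row order.

**Lemma 1.** *Suppose every row of $Z$ has squared norm at most $\beta$, and $\|L^rZ\|\le(2\tau)^r\|Z\|$. Then $\|Z\|^2\le50r\tau$.*

The second lemma charges $N$ chain locks to the $N$ largest eigenvalues. This is why the trace does not appear in our bounds.

**Lemma 2.** *Let $g_1,\dots,g_N$ be unit vectors. Suppose each vector $Z^\top L^{r-1}Zg_i$ is at distance more than $\tau^r$ from the span of those with smaller index. Then the $N$ largest eigenvalues of $Z^\top Z$ sum to at least $N\beta$.*

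These lemmas give our main result.

**Theorem 1.** *For every adaptive stream, with probability at least $1-\nu$, LOS satisfies for all $t$*
$$\|X_t-\tilde X_t\|^2\le\theta\qquad\text{and}\qquad m_t=O(r+r^4\mathcal D_t),$$
*where the implied constant is absolute.*

Next, let $A_t=\gamma I+X_t^\top X_t$ and $\tilde A_t=\gamma I+\tilde X_t^\top\tilde X_t$.

**Theorem 2.** *Let $\gamma>0$, $0<\epsilon\le1$ and $\theta=\epsilon^2\gamma$. On the event of Theorem 1, for all $t$,*
$$(1+\epsilon)^{-2}A_t\preceq\tilde A_t\preceq(1+\epsilon)^2A_t.\tag{1}$$
*Hence every variance $x^\top\tilde A_t^{-1}x$ is within a factor $(1+\epsilon)^2$ of $x^\top A_t^{-1}x$. Moreover, for every $b\in\mathbb R^d$,*
$$\|\tilde A_t^{-1}b-A_t^{-1}b\|_{A_t}\le3\epsilon\,\|A_t^{-1}b\|_{A_t},$$
*where $\|w\|_A^2=w^\top Aw$.*

**Remark.** Taking $b=\sum_sy_sx_s$ gives one-pass ridge regression. Any sketch satisfying (1) has rank at least the number of eigenvalues above $3\epsilon\gamma$, since otherwise it vanishes on a vector in their eigenspace. Up to logarithmic factors, LOS needs the same count at the lower cutoff $\epsilon^2\gamma/(900r^4)$.

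If the rank is given instead of the error, we try several values of $\theta$.

**Theorem 3.** *Suppose we are given integers $1\le k<d$ and $J\ge1$, and a bound $\Lambda\ge\lambda_1$ for a fixed stream $X$. A one-pass algorithm storing $O(kdJ^2r^4)$ numbers returns a rank-$k$ orthogonal projector $P$ such that, with probability at least $1-(J+1)\nu$,*
$$\|X-XP\|^2=O\big(r^4\lambda_{k+1}+2^{-J}\Lambda\big).$$

**Remark.** The optimal value is $\lambda_{k+1}$. If $\lambda_k>0$, the squared sine of the largest angle between the range of $P$ and the top-$k$ eigenspace is at most $\|X-XP\|^2/\lambda_k$. Thus a polylogarithmic ratio $\lambda_k/\lambda_{k+1}$ suffices to approximate this eigenspace once $2^J\gg\Lambda/\lambda_k$.

## 4 Enhanced Active Learner With Sketching

### 4.1 Sketched Learner

Assume $\|x_t\|\le1$ and $y_t\in\{-1,+1\}$ for $t\le T$. As in [1], a mistake costs $\rho_t=\rho>0$ if $y_t=+1$, and $\rho_t=1$ otherwise. Put $\rho_{\max}=\max\{1,\rho\}$.

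Our update has the second-order Perceptron form [2], which differs from the update of OA3. Fix $\eta>0$, and run LOS with $\theta=\epsilon^2\gamma$ as in Theorem 2. Starting from $b_0=0$, the learner computes
$$p_t=\eta\,x_t^\top\tilde A_{t-1}^{-1}b_{t-1}$$
and predicts $\hat y_t=+1$ exactly when $p_t\ge0$. It then sets $b_t=b_{t-1}+\alpha_tx_t$. It feeds $x_t$ to LOS only if $\alpha_t\ne0$, and in this section $A_t$ and $\tilde A_t$ include only those samples. There are two modes.

- **Supervised.** Set $\alpha_t=\rho_ty_t$ if $y_tp_t<1$, and $\alpha_t=0$ otherwise. Put $\bar\alpha=\rho_{\max}$.
- **Active.** Fix biases $\delta_{+1},\delta_{-1}>0$ and a budget $B\ge1$. While budget remains, query with probability $\pi_t=\delta_{\hat y_t}/(\delta_{\hat y_t}+|p_t|)$. Set $\alpha_t=\rho_ty_t/\delta_{\hat y_t}$ on a queried mistake, and $\alpha_t=0$ otherwise. Put $\bar\alpha=\max\{\rho/\delta_{-1},1/\delta_{+1}\}$.

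Let $T_B\le T$ be the last round that starts with budget left. Write $[a]_+=\max\{a,0\}$, and define
$$\mathcal R(u)=\frac{u^\top A_Tu}{2\eta}+\frac{\eta\bar\alpha^2}{2}\Big(1+\frac1\gamma\Big)\ln\det\frac{A_T}{\gamma}.$$

**Theorem 4.** *Let the stream be adaptive, with $(x_t,y_t)$ fixed before the query coin of round $t$.*

*(i) In supervised mode, with probability at least $1-\nu$, for all $u\in\mathbb R^d$,*
$$\sum_{t\le T}\rho_t[1-y_tp_t]_+\le\sum_{t\le T}\rho_t[1-y_tu^\top x_t]_++(1+\epsilon)^2\mathcal R(u).$$

*(ii) In active mode, for every fixed $u\in\mathbb R^d$,*
$$\mathbb E\sum_{t\le T_B}\rho_t\mathbb I_{(\hat y_t\ne y_t)}\le\mathbb E\bigg[\sum_{t\le T_B}\rho_t\Big[1-\frac{y_tu^\top x_t}{\delta_{-y_t}}\Big]_++(1+\epsilon)^2\mathcal R(u)\bigg]+\nu T\rho_{\max}.$$

With the exact matrix, the same proof gives these bounds with $\epsilon=\nu=0$. We claim nothing about rounds after the budget is spent.

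### 4.2 Sparse Sketched Learner

The residuals $z_t$ may be dense, but they never have to be formed.

**Proposition 1.** *Suppose each sample has at most $s$ nonzero entries, and let $m$ be the final sketch size. Then $T$ rounds of LOS and the learner, including the variances $x_t^\top\tilde A_{t-1}^{-1}x_t$, take $O\big(T(ms+m^2)+m^2d\big)$ operations.*

For comparison, the sparse Oja learner of [1] takes $O(ms+m^3)$ operations per round with a sketch of size $m$.

## 5 Comparison With Existing Sketches

### 5.1 Oja's Sketch

Oja's sketch keeps an $m$-dimensional subspace $\mathcal V_t=(I+\zeta_tx_tx_t^\top)\mathcal V_{t-1}$ and a matrix $S_t$ whose rows lie in $\mathcal V_t$. We take $\gamma=1$.

**Proposition 2.** *Let $n\ge1$.*

*(i) Fix any step sizes $\zeta_t\in[0,1]$ and any distribution of $\mathcal V_0$. There are a rank-two stream of $T\le3n$ unit vectors and a unit vector $x$ such that*
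$$x^\top A_T^{-1}x\le\frac{10}{n},\qquad\text{but}\qquad\mathbb E\,x^\top(I+S_T^\top S_T)^{-1}x\ge1-\frac{37m}{d}.$$

*(ii) Consider the sketched learner SOA3 of [1], with its step sizes $\zeta_t=1/t$, learning rate $\eta$, $\rho=1$, $m\le d/8$ and all labels queried. For every initialization, some stream of $2n$ unit vectors and rank at most two forces hinge regret at least $\frac\eta2\lfloor n/2\rfloor$ against $u=0$.*

For our learner, Theorem 4(i) bounds the latter regret by $O(\eta\log(1+n))$ on every such stream.

### 5.2 Deterministic Sketches

Give Frequent Directions with $m\ge2$ rows a sequence of blocks, each consisting of $e_1$ and $m-1$ new basis vectors. Its shrinking step empties the sketch after every block. At the end, $\lambda_1=\lfloor(d-1)/(m-1)\rfloor$ and $\lambda_2\le1$, and the sketch is zero. On the same stream, LOS with $\theta=900r^4$ has size $O(r^5)$.

More generally, randomization is necessary.

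**Proposition 3.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $1\le\theta\le c_0d$. Suppose a deterministic one-pass algorithm, on every stream of at most $d$ vectors from $\{\pm d^{-1/2}\}^d$, outputs $S$ with $\big|\|Xu\|-\|Su\|\big|\le\sqrt\theta$ for all unit $u$. Then it uses at least $c_0d^2/\theta$ bits on some such stream with $\|X\|\le C_0$.*

For $\theta=900r^4C_0^2$, streams with $\|X\|\le C_0$ have $\mathcal D_t=0$. LOS then stores $O(dr)$ real numbers, while the deterministic bound is $\Omega(d^2/r^4)$ bits.

## 6 Conclusion

We have shown that the regularized covariance matrix of an arbitrary stream can be approximated in one pass, with memory governed by its dominant eigenvalues alone. Oja's sketch does not achieve this, but its Taylor coefficients together with locking do. The new sketch supports sparse updates and tolerates the feedback created by active learning. Reducing the factor $r^4$ and analyzing finite precision remain open.

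## Appendix A: Proofs of Theorems

Write $\sigma_i(M)$ for the singular values of $M$, and $\|M\|_{(N)}=\sum_{i\le N}\sigma_i(M)$ for the Ky Fan norm. We use four standard facts.

- **(F1)** Markov's inequality: a polynomial $P$ of degree at most $r$ satisfies $|P'(0)|\le(2r^2/h)\max_{[0,h]}|P|$.
- **(F2)** Horn's inequality [20]: $\prod_{i\le N}\sigma_i(MM')\le\prod_{i\le N}\sigma_i(M)\sigma_i(M')$.
- **(F3)** Ky Fan norms do not increase when we keep only disjoint diagonal blocks, or zero out rows or columns. Also, $(\sum_{i\le N}\sigma_i(M)^2)^{1/2}$ is a norm.
- **(F4)** For $g$ uniform on the unit sphere of $\mathbb R^d$ and a unit vector $v$, $\Pr(|v^\top g|\le\kappa)\le\kappa\sqrt d$. Hence $\Pr(\|Mg\|\le\kappa\|M\|)\le\kappa\sqrt d$ for every fixed $M\ne0$.

### A.1 Proof of Lemma 1

Assume $Z\ne0$. Let $K=ZZ^\top$, and let $a$ be a unit top eigenvector of $K$. Then $a=Zv/\|Z\|$ for some unit $v$, so $\|L^ra\|\le(2\tau)^r$.

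We have $L+L^\top=K-\operatorname{diag}K\succeq-\beta I$. Differentiating $\|e^{-sL}w\|^2$ in $s$ therefore gives $\|e^{-sL}\|\le e^{s\beta/2}$ for $s\ge0$.

Put $h=r/(2e\tau)$, so that $e^{h\beta/2}=e^{1/(4e)}<1.1$. On $[0,h]$, the function $f(s)=a^\top e^{-sL}a$ satisfies
$$|f(s)|\le1.1,\qquad|f^{(r)}(s)|=|a^\top e^{-sL}L^ra|\le1.1\,(2\tau)^r.$$
Let $P$ be its Taylor polynomial of degree $r-1$ at $0$. Since $(2\tau h)^r=(r/e)^r\le r!$, Taylor's theorem gives $|P|\le2.2$ on $[0,h]$. By (F1),
$$|a^\top La|=|P'(0)|\le4.4\,r^2/h\le24r\tau.$$
Therefore $\|Z\|^2=a^\top Ka\le2a^\top La+\beta\le50r\tau$. ∎

### A.2 Proof of Lemma 2

The given vectors are linearly independent, so $N\le d$. Let $K=ZZ^\top$. We first show that
$$\|L\|_{(N)}\le r\,\|K\|_{(N)}.\tag{2}$$

Give index $t$ the weight $K_{tt}$. Split an interval $I$ of indices as $I_-<\{c\}<I_+$, where each of $I_-$ and $I_+$ has at most half the weight of $I$. Assign to $I$ the submatrix of $K$ with rows $\{c\}\cup I_+$ and columns $I_-\cup\{c\}$. Start from the full interval and recurse on $I_-$ and $I_+$. The assigned submatrices partition the lower triangle of $K$, including the diagonal.

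Let $L_j$ collect the submatrices at depth $j\ge0$. Then $L=\sum_jL_j-\operatorname{diag}K$. By (F3), each $L_j$ and $\operatorname{diag}K$ have Ky Fan norm at most $\|K\|_{(N)}$.

Intervals at depth $j$ have weight at most $2^{-j}\operatorname{tr}K$, so $\|L_j\|\le2^{-j}\operatorname{tr}K$. Since $K$ has rank at most $d$, we have $N\operatorname{tr}K\le d\|K\|_{(N)}$. Thus also $\|L_j\|_{(N)}\le2^{-j}d\|K\|_{(N)}$. Now (2) follows from
$$1+\sum_{j\ge0}\min\{1,2^{-j}d\}\le\log_2d+3\le r.$$

Let $G=[g_1,\dots,g_N]$ and $\bar\lambda=\|K\|_{(N)}/N$. The product of the $N$ singular values of $Z^\top L^{r-1}ZG$ is the volume spanned by its columns. By assumption this exceeds $\tau^{rN}$. The columns of $G$ span volume at most $1$. By (F2), the AM–GM inequality and (2),
$$\tau^{rN}<\prod_{i\le N}\sigma_i(Z)^2\sigma_i(L)^{r-1}\le\bar\lambda^N(r\bar\lambda)^{(r-1)N}\le(r\bar\lambda)^{rN}.$$
Hence $\bar\lambda\ge\tau/r=\beta$. ∎

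### A.3 Proof of Theorem 1

Every chain lock increases $\dim\mathcal Q$. So at most $d+1$ chains ever reach the front, and there are at most $\log_2(d+1)+1\le r$ phases.

**Step 1: chains as matrices.** Fix a phase. Put $M^{(0)}_t=I$. For $j\ge1$, let $M^{(j)}$ be zero at the start of the phase, and let
$$M^{(j)}_t=M^{(j)}_{t-1}+z_tz_t^\top M^{(j-1)}_{t-1}.\tag{3}$$
A queued chain started at $g$ has $c^{(j)}=M_t^{(j)}g$.

Let $Z$ consist of the residuals of this phase up to round $t$, and let $L$ be the strictly lower triangular part of $ZZ^\top$. Induction on $j$ shows that row $s$ of $L^jZ$ equals $z_s^\top M^{(j)}_{s-1}$. Consequently $M_t^{(r)}=Z^\top L^{r-1}Z$.

**Step 2: the tests are reliable.** Put $\kappa=\nu/((d+1)\sqrt d)$. Number the chains in queue order, with starting vectors $g_1,g_2,\ldots$. Fix $i$, and condition on $g_1,\dots,g_{i-1}$ and on the randomness of the stream.

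Consider the hypothetical run in which chain $i$ is never locked. Its samples and published outputs are determined by the conditioning, because chains $i,i+1,\ldots$ never affect them. The matrices $\Pi M_t^{(r)}$ at the successive tests of chain $i$ are therefore determined too.

Let $M^*$ be the first of these matrices with norm above $\tau^r/\kappa$, if there is one. By (F4), $\|M^*g_i\|>\tau^r$ with probability at least $1-\kappa\sqrt d$. The real run agrees with the hypothetical one until chain $i$ is locked. So with this probability, chain $i$ is locked at that test or earlier.

Take a union bound over $i\le d+1$. Every round ends with a test that causes no lock. Hence, with probability at least $1-\nu$,
$$\|\Pi M^{(r)}\|\le\tau^r/\kappa\quad\text{at the end of every round},\tag{4}$$
where $M^{(r)}$ belongs to the batch then in the queue. We assume (4) from now on.

**Step 3: accuracy.** The residual $z_s$ is orthogonal to the subspace $\mathcal Q$ at the end of round $s-1$. By Step 1 and (4), row $s$ of $L^rZ$ has norm at most $\|z_s\|\tau^r/\kappa$. Thus
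$$\|L^rZ\|\le\frac{\tau^r}{\kappa}\|Z\|_F\le\frac{d(d+1)}{\nu}\,\tau^r\|Z\|\le(2\tau)^r\|Z\|.$$
Direct locks ensure $\|z_s\|^2\le\beta$, so Lemma 1 gives $\|Z\|^2\le50r\tau$. Summing over at most $r$ phases yields $\|X_t-\tilde X_t\|^2\le50r^2\tau=\theta$.

**Step 4: the dominant part of the residuals.** Fix a time $T$ and write $\mathcal D=\mathcal D_T$. Decompose $x_t=h_t+w_t$, where $h_t$ is the projection onto the eigenvectors of $X_T^\top X_T$ with eigenvalue above $\lambda_*$. Let $H_t$ and $W_t$ be the corresponding row matrices. Then $\|W_T\|^2\le\lambda_*$.

Put $E_t=\theta I+H_t^\top H_t$ and $\Delta_t=\ln\det E_t-\ln\det E_{t-1}$. Then
$$\sum_{t\le T}\Delta_t=\mathcal D,\qquad\Delta_t=\ln(1+h_t^\top E_{t-1}^{-1}h_t)\ge h_t^\top E_t^{-1}h_t.$$

Let $\Pi$ be the projector at any moment from the computation of $z_t$ onward. Then $\tilde X_t\Pi=0$, so $\|X_t\Pi\|\le\sqrt\theta$ and $\|H_t\Pi\|\le\sqrt\theta+\sqrt{\lambda_*}\le\sqrt{2\theta}$. Hence $\|\Pi E_t^{1/2}\|^2\le3\theta$, which means
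$$\|\Pi h\|^2\le3\theta\,h^\top E_t^{-1}h\quad\text{for all }h\in\mathbb R^d.\tag{5}$$
This also holds for $t=0$. Writing $\Pi_t$ for the projector that defines $z_t$, we obtain
$$\sum_{t\le T}\|\Pi_th_t\|^2\le3\theta\mathcal D.\tag{6}$$

**Step 5: counting direct locks.** Suppose round $t$ has a direct lock, and let $\Pi$ be the projector at the start of that round. Since $\|w_t\|^2\le\lambda_*\le\beta/4$, we have $\|\Pi h_t\|^2>\beta/4$. By (5) at time $t-1$,
$$\Delta_t\ge\ln\Big(1+\frac{\beta}{12\theta}\Big)\ge\frac{\beta}{13\theta}.$$
So the number $N_0$ of direct locks is at most $13\theta\mathcal D/\beta=650r^3\mathcal D$.

**Step 6: counting chains.** If no batch has been exhausted, only one chain has been created. Otherwise, let $N$ be the size of the last exhausted batch, and let $Z$ hold the residuals of its phase. Fewer than $4N$ chains have been created. At the end of that phase, $\dim\mathcal Q\le N_0+2(r+1)N$.

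Once a chain started at $g$ is locked, all its vectors are orthogonal to every later residual. By (3), the vectors $M_t^{(j)}g$ then stay constant. So $Z^\top L^{r-1}Zg$ equals the vector $c^{(r)}$ at the time of locking. That vector was at distance more than $\tau^r$ from $\mathcal Q$, which contained the vectors of all earlier chains. Lemma 2 therefore gives $\sum_{i\le N}\sigma_i(Z)^2\ge N\beta$.

On the other hand,
$$z_t=w_t+\Pi_th_t-(I-\Pi_t)w_t.$$
View the three terms as row matrices over the phase. The first has squared spectral norm at most $\lambda_*$. The second has squared Frobenius norm at most $3\theta\mathcal D$, by (6). The third has squared Frobenius norm at most $\lambda_*\dim\mathcal Q$, because the subspaces are nested. By (F3),
$$N\beta\le3\big[N\lambda_*+3\theta\mathcal D+\big(N_0+2(r+1)N\big)\lambda_*\big].$$
Since $\lambda_*=\beta/(18r)$ and $r\ge4$, we have $3(2r+3)\lambda_*\le\beta/2$ and $3N_0\lambda_*\le\theta\mathcal D$. Thus $N\le20\theta\mathcal D/\beta=1000r^3\mathcal D$.

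In both cases,
$$m_T\le650r^3\mathcal D+(r+1)(1+4000r^3\mathcal D).\qquad∎$$

### A.4 Proof of Theorem 2

For any $u$, the norms $\|u\|_{A_t}$ and $\|u\|_{\tilde A_t}$ are the lengths of $(\sqrt\gamma u,X_tu)$ and $(\sqrt\gamma u,\tilde X_tu)$. They differ by at most $\epsilon\sqrt\gamma\|u\|$, which is at most $\epsilon$ times either of them. This proves (1), and inverting it gives the claim on variances.

The eigenvalues of $A_t^{1/2}\tilde A_t^{-1}A_t^{1/2}$ lie in $[(1+\epsilon)^{-2},(1+\epsilon)^2]$, hence within $3\epsilon$ of $1$. Applying this matrix minus $I$ to $A_t^{-1/2}b$ proves the last claim. ∎

### A.5 Proof of Theorem 3

Run a copy of LOS for each $\theta_j=2^{-j}\Lambda$, $0\le j\le J$. Discard a copy as soon as its size would exceed $Cr^4kJ$, for a large absolute constant $C$. Take the surviving copy with the smallest $\theta_j$, and let $P$ project onto the top $k$ right singular vectors of its $\tilde X$. If none survives, return any rank-$k$ projector. With probability at least $1-(J+1)\nu$, Theorem 1 holds for all copies.

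If $900r^4\lambda_{k+1}>\Lambda$, every projector satisfies the claim. Otherwise consider the smallest $\theta_j\ge900r^4\lambda_{k+1}$. For this copy, $\mathcal D_t\le k\ln(1+2^J)\le2kJ$ at all times, so it survives. The selected copy therefore has
$$\theta\le\max\{1800r^4\lambda_{k+1},\,2^{-J}\Lambda\}.$$
By Weyl's inequality,
$$\|X-XP\|\le\sigma_{k+1}(\tilde X)+\sqrt\theta\le\sqrt{\lambda_{k+1}}+2\sqrt\theta.\qquad∎$$

### A.6 Proof of Theorem 4

The learner uses only published outputs of LOS and independent coins. So the samples it feeds to LOS form an adaptive stream, and (1) holds at all times with probability at least $1-\nu$.

Put $\Phi_0=0$ and $\Phi_s=\frac\eta2b_s^\top\tilde A_{s-1}^{-1}b_s$. The matrices $\tilde A_s$ are nondecreasing, so
$$\Phi_s\le\Phi_{s-1}+\alpha_sp_s+\tfrac\eta2\alpha_s^2\,x_s^\top\tilde A_{s-1}^{-1}x_s.$$
Also, $u^\top b_t\le\Phi_t+u^\top\tilde A_{t-1}u/(2\eta)$.

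On an update round, $v_s=x_s^\top A_{s-1}^{-1}x_s\le1/\gamma$, so $v_s\le(1+1/\gamma)\ln(1+v_s)$. These logarithms sum to $\ln\det(A_T/\gamma)$. Hence, if (1) holds at all times before $t$,
$$\sum_{s\le t}\alpha_s(u^\top x_s-p_s)\le(1+\epsilon)^2\mathcal R(u).\tag{7}$$

(i) On an update round, the hinge regret is at most $\alpha_s(u^\top x_s-p_s)$. On other rounds the learner's loss is zero. Apply (7) with $t=T$.

(ii) Let $T'$ be the last round $t\le T_B$ such that (1) holds at all times before $t$. On a queried mistake,
$$\alpha_s(u^\top x_s-p_s)=\frac{\rho_s}{\pi_s}-\rho_s\Big(1-\frac{y_su^\top x_s}{\delta_{-y_s}}\Big).$$
By (7), the sum of $\rho_s/\pi_s$ over queried mistakes up to $T'$ is at most the bracketed expression in the theorem.

Whether $s\le T'$ and whether $\hat y_s\ne y_s$ are both decided before the query coin of round $s$. So this sum has the same expectation as $\sum_{s\le T'}\rho_s\mathbb I_{(\hat y_s\ne y_s)}$. Finally, $T'\ne T_B$ has probability at most $\nu$, and the remaining rounds cost at most $T\rho_{\max}$. ∎

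### A.7 Proof of Proposition 1

Let $Q$ be an orthonormal basis of $\mathcal Q$. The algorithm uses chain vectors only modulo $\mathcal Q$. For each chain vector $c$, we therefore store a representative $\hat c$, together with $Q^\top\hat c$ and $\|\hat c\|^2$.

Computing $Q^\top x_t$ costs $O(ms)$. Then
$$z_t^\top c=x_t^\top\hat c-(Q^\top x_t)^\top Q^\top\hat c,\qquad\|\Pi c\|^2=\|\hat c\|^2-\|Q^\top\hat c\|^2,$$
and $\|\Pi x_t\|^2$ is found in the same way. Since $x_t-z_t\in\mathcal Q$, Step 3 of the algorithm may add a multiple of $x_t$ in place of $z_t$. This costs $O(s+m)$ per stored vector.

Write $\tilde X_t^\top\tilde X_t=QCQ^\top$. Maintain $b$, $Q^\top b$ and $(\gamma I+C)^{-1}$, the last by rank-one updates. Since
$$\tilde A_t^{-1}=\gamma^{-1}(I-QQ^\top)+Q(\gamma I+C)^{-1}Q^\top,$$
predictions and variances cost $O(ms+m^2)$.

Creating a chain vector, or adding a vector to $\mathcal Q$ and updating the stored inner products, costs $O(md)$. There are $O(m)$ such events. ∎

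### A.8 Proof of Proposition 2

Let $P_t$ project onto $\mathcal V_t$. For a unit vector $x$,
$$x^\top(I+S_t^\top S_t)^{-1}x\ge1-\|P_tx\|^2.$$
If $M$ is the product of the update matrices from round $s+1$ to round $t$, then $\|Mv\|\ge\|v\|$ for all $v$. Hence
$$\|P_tx\|=\max_{0\ne v\in\mathcal V_s}\frac{x^\top Mv}{\|Mv\|}\le\|P_sM^\top x\|.\tag{8}$$

(i) Renumber the coordinates so that $\mathbb E(\|P_0e_1\|^2+\|P_0e_2\|^2)\le2m/d$. Feed $n$ copies of $e_1$. Then feed $(e_1+e_2)/\sqrt2$ until $n$ copies are used or the product $a$ of the factors $1+\zeta_t$ over these rounds reaches $3$. In either case $a<6$.

The updates so far map $e_2$ to $w=\frac{a-1}2e_1+\frac{a+1}2e_2$, and $\|w\|^2<18.5$. If $a\ge3$, append $n$ copies of a unit vector of the plane $\operatorname{span}(e_1,e_2)$ orthogonal to $w$. These leave $w$ unchanged.

In both cases the stream contains $n$ copies each of two unit vectors whose inner product is at most $0.9$ in absolute value. So both nonzero eigenvalues are at least $n/10$, and every unit $x$ in the plane has $x^\top A_T^{-1}x\le10/n$.

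The full product $M$ preserves the plane and its orthogonal complement, and $Me_2=w$. Its smaller singular value on the plane is thus at most $\|w\|$. So some unit $x$ in the plane has $\|M^\top x\|^2\le18.5$, with $M^\top x$ in the plane. By (8), $\mathbb E\|P_Tx\|^2\le37m/d$.

(ii) Feed $n$ copies of $e_1$. Choose $j$ with $\|P_ne_j\|^2\le m/d\le1/8$, and feed $n$ copies of $e_j$. Since $\prod_{t=n+1}^{2n}(1+1/t)<2$, inequality (8) gives $\|P_te_j\|^2\le1/2$ for $n<t\le2n$.

Always choose the label opposite to the prediction, so that the hinge loss is $1+|p_t|$. SOA3 then adds $\eta y_t(I+S_t^\top S_t)^{-1}x_t$ to its weight vector. Thus $|p_{t+1}-p_t|\ge\eta/2$ for $n<t<2n$. The regret against $u=0$ is $\sum_t|p_t|\ge\frac\eta2\lfloor n/2\rfloor$. ∎

### A.9 Proof of Proposition 3

Choose $C_0$ so that a stream of at most $d$ independent uniform vectors from $\{\pm d^{-1/2}\}^d$ has $\|X\|\le C_0$ with probability at least $3/4$ [22]. Put $R=\lceil4(C_0+3)^2\theta\rceil$ and $n=\lfloor d/R\rfloor$. For small $c_0$, the dimension $d$ is large and $n\ge1$. Draw $R$ random blocks of $n$ rows each.

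Suppose the algorithm uses at most $b<c_0d^2/\theta$ bits whenever $\|X\|\le C_0$. Let $\mathcal C_j$ be the set of blocks that produce the same transition of the memory state as the actual block $j$.

There are fewer than $2^{b+1}$ states of at most $b$ bits. So the probability that block $j$ ends in such a state and $\mathcal C_j$ has density below $2^{-b-2}/R$ is at most $1/(2R)$. We may therefore fix a stream with $\|X\|\le C_0$ for which every $\mathcal C_j$ has density at least $2^{-b-2}/R$.

Each $\mathcal C_j$ lies in the product of its $n$ row projections. One of these projections, $F_j$, thus has density at least $(2^{-b-2}/R)^{1/n}$. For small $c_0$ this is at least $e^{-d/32}$.

Let $\phi$ be the Hamming distance from a uniform point of the cube to $F_j$. By the bounded differences inequality, each one-sided deviation of $\phi$ from its mean by $a$ has probability at most $e^{-2a^2/d}$. The lower tail gives $\mathbb E\phi\le d/8$. The upper tail then gives $\Pr(\phi>d/4)\le e^{-d/32}<1/R$. So some $u\in\{\pm d^{-1/2}\}^d$ has inner product at least $1/2$ with a member of every $F_j$.

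Replace each block $j$ by a member of $\mathcal C_j$ that contains such a row. The new stream $X'$ gives the same output $S$, so
$$\sqrt R/2\le\|X'u\|\le\|Xu\|+2\sqrt\theta\le C_0+2\sqrt\theta.$$
This contradicts the choice of $R$. ∎

## Appendix B: Related Work

Second-order learning with sketches was developed by Luo et al. [5]. They proved regret bounds for Frequent Directions [6] and used Oja's sketch in experiments. Zhang et al. [1] brought the latter to imbalanced active learning. Frequent Directions remains a standard tool for sketched preconditioning [12]. Its error bound, like the sample size of online ridge leverage sampling [13], involves a sum over the small eigenvalues. Cumulative regret bounds contain such a sum even with the exact matrix. We therefore do not claim that Theorem 4 improves on tuned regret bounds for Frequent Directions. Our improvement is in the memory needed for the uniform guarantee (1).

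For streaming PCA, Allen-Zhu and Li [9] analyze $k$ components under i.i.d. sampling, and Kacham and Woodruff [10] treat one component in random order. The closest work is that of Price and Xun [7]. They approximate the top eigenvector of a fixed stream of length $T$ in $\tilde O(d)$ space, once $\lambda_1/\lambda_2$ exceeds a constant times $\log T\log d$. They also show that mergeable summaries cannot do this. For $k=1$ and polynomial $T$, their logarithmic factors are better than ours. Our results cover every rank, the whole regularized covariance matrix and adaptive streams. A different failure of Oja's rule, for the regret of online PCA, is shown in [11].

Several ingredients of our method come from earlier work:

- Growing a subspace when the residual becomes heavy is the scheme of online PCA [14]. Its spectral version, by Karnin and Liberty [8], needs either the full covariance matrix or a covariance sketch whose error enters the bound.
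- Volume arguments for counting added directions appear in [15].
- Testing residuals with random vectors is standard [16]. Retiring randomness once it affects the output is sketch switching [17].
- Lemma 1 adapts the Landau–Kolmogorov inequality for semigroups [18].
- Inequality (2) is a Ky Fan form of the logarithmic bound for triangular truncation; see [19] for a rank-dependent version.
- The proof of Theorem 4 follows [2], [3] and [21], with the asymmetric query biases used in [1].
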